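# Asymptotic relative submajorization of boxes with linear overhead

Claude

*Autonomous unpublished manuscript*

**Abstract.** A box is a finite tuple of nonzero positive operators on a finite-dimensional Hilbert space, the last of which is invertible. Bunth and Vrana showed that inequalities between sandwiched Rényi divergences decide whether $n$ copies of one box relatively submajorize $n$ copies of another up to a factor $2^{o(n)}$. We prove that under these inequalities a factor $O(n)$ always suffices, and that the exponent $1$ cannot be lowered. When the extremal Rényi orders are unique and nondegenerate, we determine the least possible factor up to constants. Its polynomial part depends only on those orders and on whether the operators involved are proportional, commuting or non-commuting. As consequences we bound the number of copies needed for an exact transformation, and extend the theorem of Bunth and Vrana to trace-class boxes with finite max-divergences on separable Hilbert spaces.

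## 1 Introduction

The resource theory of asymmetric distinguishability [WW19] compares quantum experiments by asking whether one can be processed into the other. Relative submajorization [Ren16] relaxes this comparison so that error probabilities become part of the objects. A *box* is a tuple $x=(\rho_1,\dots,\rho_m,\sigma)$ of nonzero positive semidefinite operators on a finite-dimensional Hilbert space, with $\sigma$ invertible. It *relatively submajorizes* $y=(\rho_1',\dots,\rho_m',\sigma')$, written $x\succcurlyeq y$, if some completely positive trace-nonincreasing map $T$ satisfies $T(\sigma)\le\sigma'$ and $T(\rho_i)\ge\rho_i'$ for all $i$. We study the *cost*
$$c(x,y)=\min\{c\ge0:(c\rho_1,\dots,c\rho_m,\sigma)\succcurlyeq y\}.$$
Write $x^n$ for the componentwise tensor power and $x_i$ for the pair $(\rho_i,\sigma)$. We parametrize the Rényi order $\alpha\in[1,\infty]$ by $\theta=1-1/\alpha\in[0,1]$ and set
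$$N_{(\rho,\sigma)}(\theta)=\big\|\sigma^{-\theta/2}\rho\,\sigma^{-\theta/2}\big\|_\alpha,\qquad \Lambda(x,y)=\max_i\max_{0\le\theta\le1}\frac{N_{y_i}(\theta)}{N_{x_i}(\theta)}.$$
For a state $\rho$ we have $\ln N(\theta)=\theta\widetilde D_\alpha(\rho\|\sigma)$, where $\widetilde D_\alpha$ is the sandwiched Rényi divergence [MDS+13, WWY14].

The main theorem of Bunth and Vrana [BV21], which builds on the case $m=1$ treated in [PVW22], has two parts. First, $c(x^n,y^n)\le2^{o(n)}$ if and only if $\Lambda(x,y)\le1$. Second, if $\Lambda(x,y)<1$, then $x^n\succcurlyeq y^n$ for large $n$ and a catalytic transformation exists.

The theorem has since been extended to compact families with commuting reference operators [BV23] and to approximately geometric sequences [Vra26]. The matrix means that arise for non-commuting references were classified in [Roy27]. These works rely on comparison theorems for preordered semirings such as [Fri23], and to our knowledge the size of the factor $2^{o(n)}$ has remained undetermined. Pinching and the method of types are the usual sources of polynomial estimates, but their losses have degrees that grow with the dimensions. Refined asymptotics are available for approximate conversion [LCR+24, BY24] and for hypothesis testing [CN20, CL26, NBH+26].

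With $\Lambda=\Lambda(x,y)$, our results are the following.

1. For all boxes $x,y$ and all $n\ge1$,
$$\Lambda^n\le c(x^n,y^n)\le Cn\,\Lambda^n,$$
where $C$ depends only on $x$ and $\operatorname{Tr}\sigma'$. Measure-and-prepare maps achieve the upper bound (Theorem 4.1).

2. For every $\varepsilon>0$ there are boxes with $\Lambda=1$ and $c(x^n,y^n)\ge n^{1-\varepsilon}$ for all large $n$ (Theorem 6.3).

3. Let $m=1$, and suppose that $N_y/N_x$ has a unique and nondegenerate maximum, at the order $\alpha$. Then $c(x^n,y^n)$ equals $n^\kappa\Lambda^n$ up to constant factors. Here $\kappa=0$ if $\alpha\in\{1,\infty\}$, and otherwise $\kappa$ is given by the table below. For $m>1$ the hypothesis is imposed on every component attaining $\Lambda$, and the largest of their exponents applies (Theorem 6.1).

| | $y$ flat | $y$ commuting, not flat | $y$ non-commuting |
|---|---|---|---|
| $x$ commuting | $\frac1{2\alpha}$ | $0$ | $\frac1{2\alpha}$ |
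| $x$ non-commuting | $\frac12$ | $\frac{\alpha-1}{2\alpha}$ | $0$ |

A pair is *flat* if $\rho=\lambda P\sigma$ for some $\lambda>0$ and some projection $P$ commuting with $\sigma$.

In particular, the sublinear exponent in the definition of the asymptotic preorder can always be taken to be $\log_2n+O(1)$, and the coefficient of the logarithm is optimal. The first column of the table describes hypothesis tests in the strong converse regime [MO15], and its commuting entry is classical [BR60, CN20]. The other columns concern the preparation of an entire experiment. There a non-commuting source pays a polynomial factor for a commuting target, but only a constant factor for a non-commuting one.

Our proofs construct the transformations directly. For the linear bound we dominate the target by commuting pairs, one for each of $O(\sqrt n)$ Rényi orders, and merge them with a harmonic mean. For the last entry of the table we pass through pure pairs, which retain coherence between the eigenspaces of $\sigma$.

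Several tools come from earlier work. We use the variational formula for $\widetilde D_\alpha$ [MDS+13, Wil18], Nussbaum–Szkoła distributions [NS09], a variant of Li's test [Li14], spectral rounding before pinching [TH13], and the $K$-functional of real interpolation [BL76]. Covering a one-parameter family by $O(\sqrt n)$ of its members is familiar from universal coding [Sht87].

Section 2 collects elementary facts. Section 3 compares quantum pairs with commuting ones, and Section 4 proves the linear bound. Section 5 develops the comparison with pure pairs, which Section 6 uses for the exact orders and for optimality. Section 7 contains the applications.

## 2 Preliminaries

A dot denotes a derivative, and $\phi_x=\ln N_x$ for a pair $x$. The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants independent of $n$. In Sections 3 and 4 these constants depend only on the source $x$. Auxiliary targets with $\rho'=0$ have cost zero and are ignored.

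We use the known fact that $N_x(\theta)$ is multiplicative under tensor products and monotone under $\succcurlyeq$ for every $\theta\in[0,1]$ [BV21, Section 4]. Since it is also homogeneous in $\rho$,
$$c(x,y)\ge\Lambda(x,y).\tag{2.1}$$
A one-dimensional pair $(p,q)$ has $N(\theta)=pq^{-\theta}$. A flat pair and the pair $(\operatorname{Tr}\rho,\operatorname{Tr}P\sigma)$ relatively submajorize each other.

**Lemma 2.1.**

(i) $c(x,z)\le c(x,y)\,c(y,z)$.

(ii) $\max_ic(x_i,y_i)\le c(x,y)\le\sum_ic(x_i,y_i)$.

(iii) If $x$ is a pair and $\xi=\sum_j\xi_j$, then $c(x,(\xi\xi^*,\sigma'))^{1/2}\le\sum_jc(x,(\xi_j\xi_j^*,\sigma'))^{1/2}$.

(iv) If $T$ is completely positive with $T^*(I)\le\lambda I$, $T(\sigma)\le\lambda\sigma'$ and $T(\rho)\ge\rho'$, then $c((\rho,\sigma),(\rho',\sigma'))\le\lambda$.

*Proof.* For (i), compose the maps. For (ii), average optimal maps with weights proportional to their costs. For (iii), use probabilities $\pi_j$ proportional to the square roots of the costs, together with $\xi\xi^*\le\sum_j\xi_j\xi_j^*/\pi_j$. For (iv), use $T/\lambda$. ∎

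The *Lorenz curve* of a pair $x=(\rho,\sigma)$ is
$$K_x(t)=\max\{\operatorname{Tr}\rho\Pi:0\le\Pi\le I,\ \operatorname{Tr}\sigma\Pi\le t\}=\min_{\lambda\ge0}\big[\lambda t+\operatorname{Tr}(\rho-\lambda\sigma)_+\big]\tag{2.2}$$
for $t>0$. The second equality is Lagrange duality. The curve is nondecreasing, is constant for $t\ge\operatorname{Tr}\sigma$, and satisfies
$$K_x(\lambda t)\ge\min\{1,\lambda\}K_x(t),\qquad K_y\le c(x,y)K_x,\qquad K_x(t)\le N_x(\theta)t^\theta.\tag{2.3}$$
The last inequality follows from $x\succcurlyeq(K_x(t),t)$.

**Lemma 2.2.** Let $x,y$ be pairs and $t>0$.

(i) If both pairs commute, then $c(x,y)=\sup_{t'>0}K_y(t')/K_x(t')$.

(ii) $c(x,y)\le\max\{N_y(0),tN_y(1)\}/K_x(t)$.

(iii) If $\rho=\xi\xi^*$, then $\xi=\eta+\zeta$ with $\|\eta\|_2^2+t\|\sigma^{-1/2}\zeta\|_\infty^2\le K_x(t)$.

*Proof.* (i) This is the Lorenz criterion of [Ren16], whose short proof we recall. Write $x=(p,q)$ and $y=(p',q')$ as vectors and suppose $K_y\le K_x$. By separation, a suitable substochastic matrix exists provided that, for all nonnegative vectors $u,v$,
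$$\sum_j(u_jp_j'-v_jq_j')\le\sum_kq_kf(p_k/q_k),\qquad f(s)=\max\{0,\max_j(u_js-v_j)\}.$$
The left side is at most $\sum_jq_j'f(p_j'/q_j')$. On $[0,\infty)$ the function $f$ is a nonnegative combination of the functions $(s-\lambda)_+$ with $\lambda\ge0$. The claim follows because $\sum_k(p_k-\lambda q_k)_+=\sup_t(K_x(t)-\lambda t)$.

(ii) Take an optimal test $\Pi$ and the map $X\mapsto\operatorname{Tr}(\Pi X)\rho'/\max\{N_y(0),tN_y(1)\}$.

(iii) For the optimal $\lambda$ in (2.2) we have $\rho\le Z+\lambda\sigma$, where $Z=(\rho-\lambda\sigma)_+$. Douglas' factorization lemma [Dou66] gives contractions $V_1,V_2$ with $\xi=Z^{1/2}V_1+(\lambda\sigma)^{1/2}V_2$. ∎

**Lemma 2.3.** Let $\bar S_n$ be a sum of $n$ independent copies of a centered random variable that is bounded by $M$ in absolute value and has variance $v^2$.

(i) If $h\ge20M$ and $0<\ell\le h$, then $\bar S_n$ lies in some closed subinterval of $[-h,h]$ of length $\ell$ with probability at least $1/(60\max\{1,v\sqrt n/\ell\})$.

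(ii) Suppose that $M$ is bounded above and $v$ is bounded away from zero. Then $\Pr(\bar S_n\in[u,u+1])\lesssim n^{-1/2}$ for all $u$. For every $W$ there is an $\ell$ such that $\Pr(\bar S_n\in[u,u+\ell])\gtrsim n^{-1/2}$ whenever $|u|\le W\sqrt n$ and $n\ge\ell^2$.

*Proof.* We may assume $\Sigma=v\sqrt n>0$. The Berry–Esseen inequality holds with a constant below $1/2$ [KS12]. Hence the probability of any interval differs from its Gaussian approximation by at most $M/\Sigma$. This gives (ii), once $\ell$ is large enough for the Gaussian term to exceed twice the error.

For (i) put $h_0=\min\{h,2\Sigma\}$. If $h_0=2\Sigma$, Chebyshev's inequality gives $\Pr(|\bar S_n|\le h_0)\ge3/4$. Otherwise this probability is at least $(h/10-M)/\Sigma$, because the standard normal density exceeds $1/20$ on $[-2,2]$. In both cases it is at least $h_0/(20\Sigma)$.

If $\ell\le h_0$, cover $[-h_0,h_0]$ by at most $3h_0/\ell$ subintervals of length $\ell$. If $\ell>h_0$, then $h_0=2\Sigma$, and one of $[-\ell,0]$ and $[0,\ell]$ has probability at least $3/8$. ∎

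## 3 Comparison with commuting pairs

Let $x=(\rho,\sigma)$ be a pair, and let $P_k$ be the spectral projection of $-\ln\sigma$ for $[k,k+1)$, where $k\in\mathbb Z$. Put
$$\hat\sigma=\sum_ke^{-k}P_k,\qquad \hat x=(\rho,\hat\sigma),\qquad x^\flat=\Big(\sum_kP_k\rho P_k,\ \hat\sigma\Big).$$
The pair $x^\flat$ commutes. Since $\sigma\le\hat\sigma\le e\sigma$, we have $x\succcurlyeq\hat x\succcurlyeq x^\flat$ and $c(\hat x,x)\le e$.

Let $\xi$ be the restriction of $\rho^{1/2}$ to $\mathcal K=\operatorname{supp}\rho$, and put $A_\theta=\xi^*\sigma^{-\theta}\xi$. Then $A_\theta>0$ and $N(\theta)=\|A_\theta\|_\alpha$. Write $\sigma=\sum_bq_b|e_b\rangle\langle e_b|$. To a positive definite $\omega=\sum_jw_j|u_j\rangle\langle u_j|$ on $\mathcal K$ with $\operatorname{Tr}\omega\le1$ we associate the measure
$$\mu_\omega=\sum_{b,j}|\langle e_b,\xi u_j\rangle|^2\,\delta_{\ln(w_j/q_b)}.$$
Hölder's inequality gives
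$$\int e^{\theta l}\,d\mu_\omega(l)=\operatorname{Tr}A_\theta\omega^\theta\le N(\theta).\tag{3.1}$$
For $\theta<1$, equality holds at the state $\omega_\theta=(A_\theta/N(\theta))^\alpha$.

Let $L_\theta$ be a random variable with law $e^{\theta l}d\mu_{\omega_\theta}(l)/N(\theta)$, and let $S_n$ be a sum of $n$ independent copies of it. The measure associated with $x^n$ and $\omega_\theta^{\otimes n}$ is then
$$d\mu_{n,\theta}(l)=e^{n\phi(\theta)-\theta l}\Pr(S_n\in dl).\tag{3.2}$$
Entrywise minimization and Lemma 2.2(iii) also give
$$J_{x,\omega}(t):=\int\frac{te^l}{1+te^l}\,d\mu_\omega(l)=\min_{\xi=\eta+\zeta}\big[\|\eta\|_2^2+t\operatorname{Tr}\zeta^*\sigma^{-1}\zeta\omega\big]\le K_x(t).\tag{3.3}$$

**Lemma 3.1.** The function $\phi$ is convex and $C^1$ on $[0,1]$, and analytic on $[0,1)$. There is a $B\ge1$ such that, for $0\le\theta<1$,
$$\mathbb EL_\theta=\dot\phi(\theta),\qquad \mathbb EL_\theta^2\le B,\qquad |L_\theta|\le B/(1-\theta).$$
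The variance of $L_\theta$ is continuous in $\theta$, and is positive unless $x$ is flat.

*Proof.* Analyticity follows from $\phi(\theta)=(1-\theta)\ln\operatorname{Tr}A_\theta^{1/(1-\theta)}$, and continuity at $1$ follows from that of the Schatten norms. By (3.1), $\phi$ is a maximum of convex functions. The one belonging to $\omega_\theta$ touches $\phi$ at $\theta$, so $\dot\phi(\theta)=\mathbb EL_\theta$ for $0<\theta<1$. The moments of $L_\theta$ are derivatives of $\vartheta\mapsto\operatorname{Tr}A_\vartheta\omega_\theta^\vartheta/N(\theta)$ at $\vartheta=\theta$. They are therefore continuous, and the identity extends to $\theta=0$.

Under the law of $L_\theta$ the index $j$ has probability $w_j$. Hence
$$\mathbb EL_\theta^2\le2\sum_jw_j(\ln w_j)^2+2\|\ln\sigma\|_\infty^2\le2\dim\mathcal K+2\|\ln\sigma\|_\infty^2.$$
In particular the monotone function $\dot\phi$ is bounded, so $\phi$ is $C^1$ up to $1$. The eigenvalues of $A_\theta/N(\theta)$ stay in a compact subset of $(0,\infty)$, which gives the bound on $|L_\theta|$.

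If $L_\theta$ equals a constant $l$, then $\sigma\xi=e^{-l}\xi\omega_\theta$. Thus $\sigma\rho$ is self-adjoint, so $\rho$ and $\sigma$ commute, and $\sigma=e^{-l}\omega_\theta$ on $\mathcal K$. The definition of $\omega_\theta$ now shows that $\rho$ is proportional to $\sigma$ on $\mathcal K$. ∎

We first bound the Lorenz curve of the pinched source from below.

**Lemma 3.2.** For every $\omega$ as above and every $u\in\mathbb R$, we have $K_{x^\flat}(5e^{-u})\ge\mu_\omega([u,\infty))$.

*Proof.* Put $k_j=\lfloor u-\ln w_j\rfloor$, and let $\Pi$ project onto the span of all vectors $P_k\xi u_j$ with $k\ge k_j$. It commutes with every $P_k$, and
$$\operatorname{Tr}\hat\sigma\Pi\le\sum_j\sum_{k\ge k_j}e^{-k}\le\frac{e^{1-u}}{1-e^{-1}}\le5e^{-u}.$$
Moreover, $\operatorname{Tr}\rho\Pi=\sum_j\|\Pi\xi u_j\|^2\ge\sum_j\sum_{k\ge k_j}\|P_k\xi u_j\|^2\ge\mu_\omega([u,\infty))$. ∎

**Proposition 3.3.** For all $n\ge1$ and $r\in\mathbb R$ there is a $\theta\in(0,1)$ such that $r-n\dot\phi(\theta)$ is a positive multiple of $2\theta-1$ and
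$$K_{(x^n)^\flat}(e^{-r})\gtrsim\frac{e^{n\phi(\theta)-\theta r}}{\max\{1,\theta\sqrt n\}}.$$

*Proof.* Let $h=40B/(\theta(1-\theta))$. The continuous function $\theta\mapsto n\dot\phi(\theta)+(2\theta-1)h$ maps $(0,1)$ onto $\mathbb R$. Choose $\theta$ at which it equals $r$.

By Lemmas 2.3(i) and 3.1, there is an interval $[u,u+1/\theta]\subset[n\dot\phi(\theta)-h,n\dot\phi(\theta)+h]$ that contains $S_n$ with probability $p\gtrsim1/\max\{1,\theta\sqrt n\}$. Lemma 3.2, (2.3) and (3.2) give
$$K_{(x^n)^\flat}(e^{-r})\ge\frac p{5e}\,e^{n\phi(\theta)-\theta r}\min\{e^{-\theta(u-r)},e^{(1-\theta)(u-r)}\}.$$
Since $-2\theta h\le u-r\le2(1-\theta)h$, the minimum is at least $e^{-80B}$. ∎

Next we dominate the target by a commuting pair. Unlike the pinching inequality, the following estimate does not involve the number of eigenvalues of $\sigma'$.

**Lemma 3.4.** For every pair $y=(\rho',\sigma')$ and every $\theta\in(0,1]$ there is a positive definite $R_\theta\ge\rho'$, commuting with $\hat\sigma'$, such that
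$$K_{(R_\theta,\hat\sigma')}(t)\le4\theta^{-1}N_y(\theta)\,t^\theta\qquad\text{for all }t>0.$$

*Proof.* Put $N=N_y(\theta)$. For $\theta=1$ take $R_1=N\hat\sigma'$. Otherwise let $G=(\hat\sigma')^{-\theta/2}\rho'(\hat\sigma')^{-\theta/2}$. Since $y\succcurlyeq\hat y$, its nonzero eigenvalues in decreasing order can be written as $Nw_j^{1-\theta}$ with $\sum_jw_j\le1$.

For $u>0$ let $E(u)$ be the spectral projection of $G$ for $(u,\infty)$. Let $Q(u)$ project onto $\bigoplus_kP_k\operatorname{ran}E(u)$, where the $P_k$ belong to $\sigma'$. The projections $Q(u)$ decrease with $u$ and commute with every $P_k$. They satisfy $Q(u)\ge E(u)$ and $\operatorname{rank}P_kQ(u)\le\operatorname{rank}E(u)$. Therefore $D=\int_0^\infty Q(u)\,du$ dominates $G$, and the $j$th largest eigenvalue of each block $P_kD$ is at most that of $G$.

Set $R=(\hat\sigma')^\theta D$, so that $R\ge\rho'$. Taking $\lambda=Nt^{\theta-1}$ in (2.2) gives
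$$K_{(R,\hat\sigma')}(t)\le Nt^\theta+\sum_j\ \sum_{k:\,e^{-k}<tw_j}Nw_j^{1-\theta}e^{-\theta k}\le Nt^\theta\Big(1+\frac1{1-e^{-\theta}}\Big)\le\frac{3Nt^\theta}\theta.$$
Finally put $R_\theta=R+\varepsilon\hat\sigma'$. This raises the curve by at most $\varepsilon\min\{t,\operatorname{Tr}\hat\sigma'\}$, which is at most $Nt^\theta$ for small $\varepsilon>0$. ∎

**Proposition 3.5.** Let $z$ be a commuting pair and $y$ any pair. Let $\Theta\subset(0,1]$ be finite, and let $c_\theta>0$ for $\theta\in\Theta$. Suppose that for each $0<t\le e\operatorname{Tr}\sigma'$ some $\theta\in\Theta$ satisfies
$$\theta^{-1}N_y(\theta)t^\theta\le c_\theta K_z(t).$$
Then $c(z,y)\le4e\sum_\theta c_\theta$.

*Proof.* Put $c=\sum_\theta c_\theta$, $\pi_\theta=c_\theta/c$ and $R=(\sum_\theta\pi_\theta R_\theta^{-1})^{-1}$. For $Y>0$, the inequality $\rho'\le Y$ is equivalent to $\rho'^{1/2}Y^{-1}\rho'^{1/2}\le I$. Hence $R\ge\rho'$.

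The operator $R$ commutes with $\hat\sigma'$ and satisfies $R\le R_\theta/\pi_\theta$ for every $\theta$. Thus $K_{(R,\hat\sigma')}(t)\le4cK_z(t)$ for $t\le\operatorname{Tr}\hat\sigma'$, and then for all $t$. Apply Lemma 2.2(i) and $c(\hat y,y)\le e$. ∎

## 4 The linear bound

A map is *measure-and-prepare* if it has the form $X\mapsto\sum_j\operatorname{Tr}(\Pi_jX)\tau_j$, with states $\tau_j$ and positive operators satisfying $\sum_j\Pi_j\le I$. In the following theorem the target need not be a tensor power.

**Theorem 4.1.** For every box $x$ there is a constant $C_x$ such that, for all $n\ge1$ and all boxes $y=(\rho_1',\dots,\rho_m',\sigma')$,
$$\Lambda(x^n,y)\le c(x^n,y)\le C_x\,(n+\ln^+\operatorname{Tr}\sigma')\,\Lambda(x^n,y).$$
The upper bound is achieved by a measure-and-prepare map. In particular,
$$\Lambda(x,y)^n\le c(x^n,y^n)\le C_x(1+\ln^+\operatorname{Tr}\sigma')\,n\,\Lambda(x,y)^n.\tag{4.1}$$

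*Proof.* The lower bound is (2.1). By Lemma 2.1(ii) we may take $m=1$. After rescaling $\rho'$ we may assume $\Lambda(x^n,y)=1$, so that $N_y\le e^{n\phi}$ with $\phi=\phi_x$. Put
$$z=(x^n)^\flat,\qquad\delta=\frac1{2\sqrt n},\qquad\vartheta_0=\frac1{n+\ln^+\operatorname{Tr}\sigma'}.$$
The function $\theta+\dot\phi(\theta)$ is continuous, increasing and bounded. Hence there is a set $\Theta_0\subset[\delta,1]$ of $O(\sqrt n)$ points, containing both endpoints, such that $\theta$ and $\dot\phi(\theta)$ each change by at most $\delta$ between consecutive points.

We verify the hypothesis of Proposition 3.5 for $\Theta_0\cup\{\vartheta_0\}$. Given $t=e^{-r}\le e\operatorname{Tr}\sigma'$, take $\theta$ from Proposition 3.3.

Suppose first that $\theta<\delta$. Then $r\le n\dot\phi(\theta)$. As $\ddot\phi$ is bounded on $[0,1/2]$,
$$K_z(t)\gtrsim e^{n(\phi(\theta)-\theta\dot\phi(\theta))}\gtrsim e^{n\phi(0)}.$$
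Also $t^{\vartheta_0}\le e$ and $e^{n\phi(\vartheta_0)}\lesssim e^{n\phi(0)}$. The hypothesis therefore holds at $\vartheta_0$, with a coefficient $O(1/\vartheta_0)$.

Now suppose that $\theta\ge\delta$. Choose a neighbouring grid point $\vartheta\in\Theta_0$ with $(\vartheta-\theta)(2\theta-1)\ge0$. Then $\vartheta\ge\theta/2$. By convexity and the sign of $r-n\dot\phi(\theta)$,
$$[n\phi(\vartheta)-\vartheta r]-[n\phi(\theta)-\theta r]\le(\vartheta-\theta)(n\dot\phi(\vartheta)-r)\le n(\vartheta-\theta)(\dot\phi(\vartheta)-\dot\phi(\theta))\le1.$$
Consequently
$$\vartheta^{-1}N_y(\vartheta)t^\vartheta\le2e\,\theta^{-1}e^{n\phi(\theta)-\theta r}\lesssim\sqrt n\,K_z(t).$$

The coefficients sum to $O(1/\vartheta_0)+O(\sqrt n\cdot\sqrt n)$, which proves the bound. The resulting map factors through a measurement in a joint eigenbasis of $z$. Averaging over the components preserves the measure-and-prepare form. ∎

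## 5 Comparison with pure pairs

For a finitely supported sequence $a:\mathbb Z\to[0,\infty)$ let
$$\Psi(a)=\Big(|\psi_a\rangle\langle\psi_a|,\ \sum_le^{-l}|l\rangle\langle l|\Big),\qquad\psi_a=\sum_l\sqrt{a_l}\,|l\rangle.$$
Here $l$ runs over any finite set containing the support, and different choices give equivalent pairs. If $a\ge a'$, a diagonal contraction shows that $\Psi(a)\succcurlyeq\Psi(a')$. Splitting $\psi_a$ at $l=-\ln t$ and using $|v\rangle\langle v|\le\langle v,\sigma^{-1}v\rangle\sigma$ gives
$$K_{\Psi(a)}(t)\le2\sum_la_l\min\{1,te^l\}.\tag{5.1}$$

Call a positive definite operator $\omega$ on $\mathcal K$ *graded* if $\operatorname{Tr}\omega\le1$ and $\ln\omega$ has integer eigenvalues. Rounding down the eigenvalues of a positive definite state $\tau$ gives a graded $\omega\ge\tau/e$.

**Lemma 5.1.** Let $x$ be a pair, $\omega=\sum_je^{-l_j}|u_j\rangle\langle u_j|$ a graded operator, and $F:\mathbb Z\to(0,\infty)$. Suppose that
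$$\xi^*P_k\xi\le\omega\,F(k+\ln\omega)\qquad\text{for all }k.\tag{5.2}$$
Let $a_l=\sum_j\|P_{l+l_j}\xi u_j\|^2$, so that $a$ is the measure $\mu_\omega$ of $\hat x$. Then $a\le F$ and
$$\Psi(F\,1_{a>0})\succcurlyeq\hat x\succcurlyeq\Psi(a^2/F).$$

*Proof.* Put $v_{j,l}=F(l)^{-1/2}P_{l+l_j}\xi u_j$. By (5.2), the operator $P_k\xi(\omega F(k+\ln\omega))^{-1/2}$ is a contraction. Multiplying it on the right by its adjoint gives
$$\sum_je^{l_j}|v_{j,k-l_j}\rangle\langle v_{j,k-l_j}|\le P_k.\tag{5.3}$$
In particular $\|v_{j,l}\|^2\le e^{-l_j}$, so $a_l/F(l)=\sum_j\|v_{j,l}\|^2\le1$. Define $V_j=\sum_{l:\,a_l>0}|v_{j,l}\rangle\langle l|$. For fixed $j$, the vectors $v_{j,l}$ lie in distinct eigenspaces of $\hat\sigma$.

The map $T(X)=\sum_jV_jXV_j^*$ is trace-nonincreasing because $a\le F$. It sends $\sum_le^{-l}|l\rangle\langle l|$ to an operator below $\hat\sigma$, by (5.3). Moreover $V_j\psi_{F1_{a>0}}=\xi u_j$, so it sends the first component to $\rho$. This proves the first relation.

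The map $T'(X)=\sum_je^{l_j}V_j^*XV_j$ is trace-nonincreasing by (5.3), and
$$T'(\hat\sigma)=\sum_le^{-l}\frac{a_l}{F(l)}|l\rangle\langle l|\le\sum_le^{-l}|l\rangle\langle l|.$$
Since $\sum_je^{-l_j}\le1$, the Cauchy–Schwarz inequality gives
$$T'(\rho)\ge\sum_je^{l_j}|V_j^*\xi u_j\rangle\langle V_j^*\xi u_j|\ge|\psi\rangle\langle\psi|,\qquad\psi=\sum_jV_j^*\xi u_j=\psi_{a^2/F}.\qquad∎$$

We will obtain (5.2) from a bound of the form
$$e^{\theta k}\xi^*P_k\xi\le M\tau^{1-\theta}\qquad\text{for all }k,\tag{5.4}$$
with $\tau$ a positive definite state. If $\omega\ge\pi\tau$ for some $0<\pi\le1$, operator monotonicity of the power $1-\theta$ turns (5.4) into (5.2) with $F(l)=\pi^{-1}Me^{-\theta l}$.

Since $e^{\theta k}\xi^*P_k\xi\le A_\theta$, the bound (5.4) always holds with $M=N(\theta)$. One takes $\tau=\omega_\theta$ for $\theta<1$, and the maximally mixed state for $\theta=1$. For powers of a non-commuting pair, $M$ can be made smaller.

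**Lemma 5.2.** Let $x$ be non-commuting and let $U\subset(0,1)$ be compact. Uniformly for $\theta\in U$, the pair $x^n$ satisfies (5.4) with $M\lesssim n^{-1/2}N(\theta)^n$ and a suitable state $\tau$.

*Proof.* Put $\varsigma=(\sigma^{-\theta/2}\rho\sigma^{-\theta/2}/N(\theta))^\alpha$. For real $u$ let $f_u(s)=\|\varsigma^{s/2}\sigma^{-iu}\varsigma^{s/2}\|_{1/s}$, with powers taken on the support. Polar decomposition gives $\|A_{\theta+iu}\|_\alpha=N(\theta)f_u(1-\theta)$.

By the three-lines theorem for Schatten norms (see [Bei13]), $f_u$ is log-convex on $[0,1]$. It is at most $1$ at both endpoints, and
$$f_u(1/2)^2=1-\tfrac12\big\|[\sigma^{-iu},\varsigma^{1/2}]\big\|_2^2.$$
In an eigenbasis of $\sigma$ one sees that the commutator has norm at least $\frac2\pi|u|\,\|[\ln\sigma,\varsigma^{1/2}]\|_2$ for $|u|\le u_0$, where $u_0\in(0,1]$ depends only on $\sigma$. The last norm is continuous in $\theta$. It is nonzero, since otherwise $\rho$ would commute with $\sigma$. Hence there is an $\varepsilon>0$ with
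$$\|A_{\theta+iu}\|_\alpha\le N(\theta)f_u(1/2)^{2\min\{\theta,1-\theta\}}\le N(\theta)e^{-\varepsilon u^2}\qquad(\theta\in U,\ |u|\le u_0).$$

The Fejér kernel $\chi(l)=\frac2{u_0}\int_{-u_0}^{u_0}(1-|u|/u_0)e^{iul}\,du$ is nonnegative, and is at least $1$ on $[0,1]$. With $Z=-\ln\sigma^{\otimes n}$, the projections $P_k$ of $x^n$ therefore satisfy $e^{\theta k}P_k\le e^{\theta Z}\chi(Z-k)$.

Put $X_u=A_{\theta+iu}^{\otimes n}$. From $\operatorname{Re}(e^{-iuk}X_u)\le(|X_u|+|X_u^*|)/2$ we get
$$e^{\theta k}(\xi^{\otimes n})^*P_k\,\xi^{\otimes n}\le D:=\frac1{u_0}\int_{-u_0}^{u_0}(|X_u|+|X_u^*|)\,du.$$
The operator $D$ is positive definite and independent of $k$. Its norm satisfies $\|D\|_\alpha\lesssim N(\theta)^n\int_{\mathbb R}e^{-\varepsilon nu^2}du\lesssim n^{-1/2}N(\theta)^n$. Take $M=\|D\|_\alpha$ and $\tau=(D/M)^\alpha$. ∎

We also need the Lorenz curves of tensor powers up to constants. Define $\beta_x(\theta)$ to be $0$ if $x$ is flat, $(1-\theta)/2$ if $x$ is commuting but not flat, and $1/2$ if $x$ is non-commuting.

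**Lemma 5.3.** Fix a compact $U\subset(0,1)$ and $W>0$. Uniformly for $\theta\in U$, real $r$ and large $n$,
$$K_{x^n}(e^{-r})\lesssim n^{-\beta_x(\theta)}e^{n\phi(\theta)-\theta r}.$$
The reverse estimate holds, even for $K_{(x^n)^\flat}$, when $x$ is not flat and $|r-n\dot\phi(\theta)|\le W\sqrt n$. For flat $x$ it holds at $r=n\dot\phi(\theta)$.

*Proof.* For commuting pairs $(x^n)^\flat=\widehat{x^n}$, so the two curves differ by at most a factor $e$. The flat case follows from (2.3) and $K_{(p,q)^n}(q^n)=p^n$.

Let $x$ be non-commuting. Lemmas 5.2 and 5.1 give $\Psi(F1_{a>0})\succcurlyeq\widehat{x^n}$ with $F(l)\lesssim n^{-1/2}e^{n\phi(\theta)-\theta l}$. Then (5.1) yields the upper bound. The lower bound follows from Lemma 3.2, because (3.2) and Lemma 2.3(ii) give
$$\mu_{n,\theta}([r,\infty))\gtrsim n^{-1/2}e^{n\phi(\theta)-\theta r}.\tag{5.5}$$

Let $x$ be commuting but not flat. A string with probability $w$ under $\omega_\theta^{\otimes n}$ has weight $we^{n\phi(\theta)-\theta S_n}$ under $\rho^{\otimes n}$, and weight $we^{-S_n}$ under $\sigma^{\otimes n}$. Put $u=r-\frac12\ln n$. Taking $\lambda=e^{n\phi(\theta)+(1-\theta)u}$ in (2.2) and using Lemma 2.3(ii),
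$$K_{x^n}(e^{-r})\lesssim e^{n\phi(\theta)}\big(e^{(1-\theta)u-r}+n^{-1/2}e^{-\theta u}\big)=2n^{-(1-\theta)/2}e^{n\phi(\theta)-\theta r}.$$
For a large fixed $\ell$, the event $u\le S_n\le u+\ell$ has $\rho^{\otimes n}$-weight of this order. Its $\sigma^{\otimes n}$-weight is $O(n^{-1/2}e^{-u})=O(e^{-r})$. Together with (2.3), this proves the lower bound. ∎

A non-commuting pair can produce, at bounded cost, a coherent superposition over about $\sqrt n$ levels.

**Proposition 5.4.** Let $x$ be non-commuting, $U\subset(0,1)$ compact and $W>0$. Define
$$p^\theta_k=n^{-1/2}e^{n\phi(\theta)-\theta k}\quad\text{if }|k-n\dot\phi(\theta)|\le W\sqrt n,\qquad p_k^\theta=0\quad\text{otherwise}.$$
Then $c(x^n,\Psi(p^\theta))\lesssim1$, uniformly for $\theta\in U$ and large $n$.

*Proof.* Take $\tau$ from Lemma 5.2, and round $(\tau+\omega_\theta^{\otimes n})/2$ down to a graded $\omega$. Lemma 5.1 applies with $F(l)=Cn^{-1/2}e^{n\phi(\theta)-\theta l}$. It gives $a\le F$ and $x^n\succcurlyeq\Psi(b)$, where $b=a^2/F$.

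We have $\omega\ge\omega_\theta^{\otimes n}/(2e)$, and rounding $\sigma^{\otimes n}$ changes its inverse by at most a factor $e$. The variational expression in (3.3) therefore gives $J_{\widehat{x^n},\omega}\ge J_{x^n,\omega_\theta^{\otimes n}}/(2e^2)$. For $k$ in the support of $p^\theta$, (5.5) now implies
$$\sum_la_l\min\{1,e^{l-k}\}\gtrsim F(k),\qquad\text{hence}\qquad\sum_l\frac{a_l}{F(l)}\,e^{-\min\{\theta,1-\theta\}|l-k|}\gtrsim1.$$
Since $a\le F$, the tails of the last sum are uniformly small. Thus there is an $l(k)$ with $|l(k)-k|\lesssim1$ and $a_{l(k)}\gtrsim F(l(k))$. In particular $b_{l(k)}\gtrsim p_k^\theta$.

The operator $V=\sum_k(p_k^\theta/b_{l(k)})^{1/2}|k\rangle\langle l(k)|$ sends $\psi_b$ to $\psi_{p^\theta}$. Its entries are bounded and lie in a band of bounded width, so its norm is bounded. The same holds after each entry is multiplied by $e^{(k-l(k))/2}$. Apply Lemma 2.1(iv) to $X\mapsto VXV^*$. ∎

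For a commuting source, the costs of the individual levels add up.

**Proposition 5.5.** Let $z$ be a commuting pair and $\varepsilon>0$. Suppose that $H:\mathbb Z\to(0,\infty)$ satisfies $K_z(e^{-k})\le H(k)$ and $e^\varepsilon\le H(k)/H(k+1)\le e^{1-\varepsilon}$ for all $k$. Then
$$c(z,\Psi(a))\gtrsim\sum_ka_k/H(k),$$
with a constant depending only on $\varepsilon$.

*Proof.* Choose $j_0$ so large that $K_z$ is linear on $(0,e^{-j_0}]$ and constant on $[e^{j_0},\infty)$. Let $z'$ be the diagonal pair with entries $(H(j),e^{-j})$ for $|j|\le j_0$. Then $K_{z'}(e^{-j})\ge K_z(e^{-j})$ for these $j$, so $K_z\le eK_{z'}$ everywhere by (2.3). Hence $c':=c(z',\Psi(a))\le e\,c(z,\Psi(a))$.

Let $\tau_j$ be the image of $|j\rangle\langle j|$ under an optimal map for $c'$. Then $|\psi_a\rangle\langle\psi_a|\le c'\sum_jH(j)\tau_j$. The trace constraint and the constraint on the second component give $\langle k|\tau_j|k\rangle\le\min\{1,e^{j-k}\}$. Therefore
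$$H(j)\langle k|\tau_j|k\rangle\le H(k)e^{-\varepsilon|j-k|}.$$
Put $\Sigma=\sum_ka_k/H(k)$, and evaluate the operator inequality on $v=\sum_k(\sqrt{a_k}/H(k))|k\rangle$. The triangle inequality and Young's convolution inequality give
$$\Sigma^2\le c'\sum_jH(j)\|\tau_j^{1/2}v\|^2\le c'\sum_j\Big(\sum_ke^{-\varepsilon|j-k|/2}\sqrt{a_k/H(k)}\Big)^2\lesssim c'\Sigma.\qquad∎$$

## 6 The exact order of the cost

Call two pairs $x,y$ *regular* if $g=\phi_y-\phi_x$ has a unique maximizer $\theta_*$ on $[0,1]$ and this maximizer is nondegenerate. Nondegeneracy means $\dot g(\theta_*)\ne0$ at an endpoint, and $\ddot g(\theta_*)<0$ in the interior. In the interior case $\ddot\phi_x(\theta_*)>0$, so $x$ is not flat.

**Theorem 6.1.** Let $x,y$ be regular pairs. Then
$$c(x^n,y^n)\asymp n^\kappa\Lambda(x,y)^n.$$
Here $\kappa=0$ if $\theta_*\in\{0,1\}$, and otherwise
$$\kappa=\begin{cases}\beta_x(\theta_*)-\beta_y(\theta_*)&\text{if }y\text{ commutes},\\(1-\theta_*)/2&\text{if }x\text{ commutes and }y\text{ does not},\\0&\text{if neither pair commutes}.\end{cases}$$
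If $x,y$ are boxes and $x_i,y_i$ are regular for every $i$ with $\Lambda(x_i,y_i)=\Lambda(x,y)$, the same estimate holds with the largest of the corresponding exponents.

*Proof.* The statement for boxes follows from the one for pairs by Lemma 2.1(ii), since (4.1) makes the other components negligible. For pairs we rescale $\rho'$ so that $\Lambda=1$. It suffices to treat large $n$. Write $c_n=c(x^n,y^n)$, and recall that $c_n\ge1$.

*Endpoint maximum.* Choose $r$ strictly between $\dot\phi_x(\theta_*)$ and $\dot\phi_y(\theta_*)$. Put
$$\lambda(\theta)=\phi_x(\theta_*)+r(\theta-\theta_*),\qquad t=e^{-nr},\qquad p=e^{n\lambda(0)}.$$
Then $\lambda<\phi_x$ away from $\theta_*$, while $\phi_y<\lambda$ at some point near $\theta_*$. By (2.3), $K_{y^n}(t)\le e^{-\varepsilon n}p$ for some $\varepsilon>0$.

Use Lemma 2.2(iii) to split a square root of $\rho'^{\otimes n}$ into two summands $\xi_1,\xi_2$. Let $N_j$ belong to the pair $(\xi_j\xi_j^*,\sigma'^{\otimes n})$. The summands can be numbered so that
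$$N_1(1-\theta_*)\le e^{n\lambda(1-\theta_*)},\qquad N_2(\theta_*)\le e^{-\varepsilon n}e^{n\lambda(\theta_*)}.$$
The quantity $N(\theta)^{1/2}=\|\sigma^{-\theta/2}\xi\|_{2\alpha}$ is a norm in $\xi$, so $N_1(\theta_*)\le4e^{n\lambda(\theta_*)}$. By log-convexity, $N_1\le4e^{n\lambda}$ on $[0,1]$, and hence $N_2\le2N_y^n+8e^{n\lambda}$.

It follows that $N_2/N_x^n$ is uniformly exponentially small outside any neighbourhood of $\theta_*$. Inside a sufficiently small neighbourhood the same follows from log-convexity, using the bound at $\theta_*$ and $N_2(1-\theta_*)\le e^{O(n)}$. By Theorem 4.1, the cost of the second summand tends to zero.

By Lemma 2.2(ii), the first summand costs at most $4p/K_{x^n}(t)$. We bound $K_{x^n}(t)$ using (3.2) and (3.3). If $\theta_*=0$, take $\theta=0$ to get $K_{x^n}(t)\ge\frac p2\Pr(S_n\ge nr)$. If $\theta_*=1$, take $\theta=1-1/n$ to get
$$K_{x^n}(t)\ge\tfrac t2N_x(1-1/n)^n\,\mathbb E\big[e^{S_n/n};\,S_n\le nr\big].$$
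In both cases $S_n/n$ converges to $\dot\phi_x(\theta_*)$ in probability, by Lemma 3.1 and Chebyshev's inequality. This limit exceeds $r$ in the first case and lies below $r$ in the second. Thus $K_{x^n}(t)\gtrsim p$, and Lemma 2.1(iii) gives $c_n\lesssim1$.

*Interior maximum: preparation.* Choose $\varepsilon>0$ with $g(\theta)\le-\varepsilon(\theta-\theta_*)^2$ on $[0,1]$. Choose a compact interval $U\subset(0,1)$ with $\theta_*$ in its interior. Put
$$\gamma_\theta=e^{-\varepsilon n(\theta-\theta_*)^2},\qquad\Theta=\{j/\lceil\sqrt n\rceil:1\le j\le\lceil\sqrt n\rceil\},\qquad z=(x^n)^\flat.$$
Then $N_y(\theta)^n\le\gamma_\theta N_x(\theta)^n$ and $n^{|\theta-\theta_*|}\gamma_\theta^{1/2}\lesssim1$. Also $\sum_{\theta\in\Theta}\gamma_\theta^s\asymp1$ for each fixed $s>0$.

Only values $r\ge-Cn$ will occur below, with $C$ fixed. We assign to each of them a point $\theta=\theta(r)\in\Theta$. Call $r$ *central* if $r\in n\dot\phi_x(U)$. For central $r$, choose $\theta\in\Theta\cap U$ with $|r-n\dot\phi_x(\theta)|\le W\sqrt n$, where $W=\max_U\ddot\phi_x$. Lemma 5.3 gives
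$$e^{n\phi_x(\theta)-\theta r}\lesssim n^{\beta_x(\theta)}K_z(e^{-r}).\tag{6.1}$$
For non-central $r$, a minimizer $\vartheta$ of $n\phi_x(\vartheta)-\vartheta r$ on $[0,1]$ lies outside $U$. Let $\theta$ be the least grid point with $\theta\ge\vartheta$. Passing from $\vartheta$ to $\theta$ increases the minimized expression by $O(\sqrt n)$, while $\gamma_\theta$ is exponentially small. Proposition 3.3 therefore gives an $\varepsilon'>0$ with
$$\gamma_\theta^{1/4}e^{n\phi_x(\theta)-\theta r}\le e^{-\varepsilon'n}K_z(e^{-r}).\tag{6.2}$$

*Commuting target.* By Lemma 2.2(i), $c_n$ is at most the supremum of $K_{y^n}(e^{-r})/K_z(e^{-r})$ over $e^{-r}\le(\operatorname{Tr}\sigma')^n$. For central $r$, Lemma 5.3 and (6.1) bound the ratio by a constant times
$$n^{\beta_x(\theta)-\beta_y(\theta)}\gamma_\theta\lesssim n^\kappa.$$
For non-central $r$ the ratio is exponentially small, by (2.3) and (6.2). Conversely, at $r=n\dot\phi_x(\theta_*)=n\dot\phi_y(\theta_*)$, Lemma 5.3 gives $c_n\ge K_{y^n}(e^{-r})/K_{x^n}(e^{-r})\gtrsim n^\kappa$.

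*Commuting source and non-commuting target.* Here $\kappa=\beta_x(\theta_*)$. By (6.1) and (6.2), Proposition 3.5 applies to $z$ and $y^n$ with $c_\theta=C'n^\kappa\gamma_\theta^{1/2}$. Thus $c_n\lesssim n^\kappa$.

For the converse, apply Proposition 5.4 to $y$. It gives $c(x^n,\Psi(p^{\theta_*}))\lesssim c_n$. By Lemma 5.3, Proposition 5.5 applies to $x^n$ with $H(k)=C'n^{-\kappa}e^{n\phi_x(\theta_*)-\theta_*k}$. Hence
$$c_n\gtrsim\sum_kp_k^{\theta_*}/H(k)\asymp n^\kappa.$$

*Neither pair commutes.* For every $\theta\in\Theta$, the pair $y^n$ satisfies (5.4) with a state $\tau_\theta$ and a constant
$$M_\theta\lesssim n^{-1/2}\gamma_\theta^{1/2}N_x(\theta)^n.$$
For $\theta\in U$ this is Lemma 5.2. Outside $U$ we use $M_\theta=N_y(\theta)^n$ and $\gamma_\theta^{1/2}\lesssim n^{-1/2}$, taking $\tau_1$ maximally mixed.

Let $\pi_\theta$ be probabilities proportional to $\gamma_\theta^{1/8}$, and round $\sum_\theta\pi_\theta\tau_\theta$ down to a graded $\omega$. With this single $\omega$, (5.2) holds for each of the functions $F_\theta(l)=e\pi_\theta^{-1}M_\theta e^{-\theta l}$. As in Proposition 3.5, it then holds for their harmonic mean $F=(\sum_\theta\pi_\theta/F_\theta)^{-1}$, and
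$$F(l)\le F_\theta(l)/\pi_\theta\lesssim n^{-1/2}\gamma_\theta^{1/4}e^{n\phi_x(\theta)-\theta l}\qquad(\theta\in\Theta).\tag{6.3}$$
Lemma 5.1 gives $c_n\le e\,c(x^n,\Psi(F1_{a>0}))$. The eigenvalues of $\omega$ are at least $e^{-O(n)}$, because $\omega\ge\pi_1\tau_1/e$. So $a$ is supported on $|l|=O(n)$.

We split the vector $\psi_{F1_{a>0}}$ into pieces. For each $\theta\in\Theta\cap U$, one piece consists of the central levels $l$ with $\theta(l)=\theta$. By (6.3) and Proposition 5.4, applied to $x$, it costs $O(\gamma_\theta^{1/4})$. Each of the $O(n)$ remaining levels forms its own piece. By Lemma 2.2(ii), (6.2) and (6.3), it costs at most $F(l)/K_{x^n}(e^{-l})\lesssim e^{-\varepsilon'n}$. Lemma 2.1(iii) now gives
$$\sqrt{c_n}\lesssim\sum_{\theta\in\Theta}\gamma_\theta^{1/8}+ne^{-\varepsilon'n/2}\lesssim1.\qquad∎$$

**Remark 6.2.** Any two pairs become regular when $\sigma'$ is replaced by $e^{-s}\sigma'$, for all but countably many real $s$. Indeed, the replacement adds $s\theta$ to $g$. The convex function $s\mapsto\max_\theta(g(\theta)+s\theta)$ is differentiable outside a countable set, and the maximizer is unique wherever it is differentiable. Degeneracy requires $s=-\dot g(\theta)$ with $\theta\in\{0,1\}$ or $\ddot g(\theta)=0$. By analyticity this leaves only countably many $s$.

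The exponents in Theorem 6.1 never exceed $1/2$. Degenerate maxima can force exponents arbitrarily close to $1$.

**Theorem 6.3.** For every $\varepsilon>0$ there are a commuting pair $x$ and a pair $y$ with $\rho'$ of rank one such that $\Lambda(x,y)=1$ and $c(x^n,y^n)\ge n^{1-\varepsilon}$ for all large $n$.

Repeating the first component gives such boxes for every $m$.

*Proof.* Choose $\theta_*\in(0,1/2)$ and an even $\nu\ge2$ with $\theta_*+1/\nu<\varepsilon$. Put $\alpha_*=1/(1-\theta_*)$. Let $y_0=\Psi(1_{\{0,1\}})$, so that $N_{y_0}(\theta)=1+e^\theta$. Let $y=y_0^M$, with $M$ to be chosen. At $\alpha=\alpha_*+u$ we have
$$N_y(\theta)^\alpha=Q_y(u):=e^{Mf(\alpha_*+u)},\qquad f(\alpha)=\alpha\ln(1+e^{1-1/\alpha}),$$
and $\ddot f(\alpha)=\alpha^{-3}\ddot\phi_{y_0}(\theta)>0$.

Every finite sum $Q(u)=\sum_jd_je^{us_j}$ with $d_j>0$ arises in the same way from a commuting pair. One takes $q_j=d_je^{-\alpha_*s_j}$ and $p_j=e^{s_j}q_j$. We construct such a sum that dominates $Q_y$ and agrees with it up to $O(u^\nu)$.

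Put $\Sigma=(M\ddot f(\alpha_*))^{1/2}$. As $M\to\infty$, each derivative at $v=0$ of
$$\exp\big(M[f(\alpha_*+v/\Sigma)-f(\alpha_*)-\dot f(\alpha_*)v/\Sigma]\big)$$
converges to the corresponding standard Gaussian moment. Gauss–Hermite quadrature reproduces the Gaussian moments of orders below $\nu$ with positive weights on $\nu$ distinct nodes. The Vandermonde matrix is invertible, so all nearby moment vectors are also reproduced by positive weights on these nodes. Fix a large $M$ and undo the change of variables. This gives distinct $s_1,\dots,s_\nu$ and $d_j>0$ with $\sum_jd_je^{us_j}=Q_y(u)+O(u^\nu)$.

For $R\ge1$, the derivatives of $R^{1-\nu}\cosh(Ru)$ at $0$ of orders below $\nu$ are at most $1/R$. For large $R$ there are therefore positive weights $d_j(R)=d_j+O(1/R)$ such that
$$Q_x(u):=\sum_jd_j(R)e^{us_j}+R^{1-\nu}\cosh(Ru)=Q_y(u)+O(u^\nu).$$
Using $(j+\nu)!\le2^{j+\nu}j!\,\nu!$, the terms of degree at least $\nu$ in $R^{1-\nu}\cosh(Ru)$ sum to at least
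$$\frac{Ru^\nu\cosh(Ru/2)}{2^\nu\nu!}.$$
The rest of $Q_x-Q_y$ vanishes to order $\nu$ at $0$. It is a linear combination of finitely many fixed smooth functions of at most exponential growth, with coefficients bounded in $R$. Its absolute value is thus at most $Cu^\nu e^{C|u|}$ for $u\ge1-\alpha_*$, with $C$ independent of $R$.

For a large fixed $R$ we conclude that $Q_x\ge Q_y$. The corresponding commuting pair $x$ is not flat, and satisfies
$$\Lambda(x,y)=1,\qquad\phi_x(\theta)-\phi_y(\theta)=O(|\theta-\theta_*|^\nu).$$

The pair $y^n$ is equivalent to $\Psi(a)$ with $a_k=\binom{Mn}k$, by restriction to the symmetric subspace. Let $U=[\theta_*/2,2\theta_*]$. By Lemma 5.3, Proposition 5.5 applies to $x^n$ with
$$H(k)=C'\min_{\theta\in U}n^{-(1-\theta)/2}e^{n\phi_x(\theta)-\theta k}.$$
The number of integers of the form $k=n\dot\phi_y(\theta)$ with $|\theta-\theta_*|\le n^{-1/\nu}$ is of order $n^{1-1/\nu}$. For each of them, Stirling's formula gives
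$$a_k\gtrsim n^{-1/2}e^{n\phi_y(\theta)-\theta k}\gtrsim n^{-\theta/2}H(k)\ge n^{-\theta_*}H(k).$$
Hence $c(x^n,y^n)\gtrsim n^{1-1/\nu-\theta_*}$. ∎

**Remark 6.4.** For measure-and-prepare maps the order $n$ is attained exactly, already for the transformation of $y_0^n$ into itself. The outcome distributions of the measurement form a commuting pair $z$ with $K_z\le K_{y_0^n}$. By Lemma 5.3, Proposition 5.5 applies with
$$H(k)=C\min_{1/3\le\theta\le2/3}n^{-1/2}(1+e^\theta)^ne^{-\theta k}.$$
Since $\binom nk\gtrsim H(k)$ for a positive fraction of all $k$, the cost is $\gtrsim n$. We do not know whether any fixed boxes require order exactly $n$ when all maps are allowed.

## 7 Applications

### 7.1 Many-copy and catalytic transformations

The strict inequalities assumed in [BV21] say that $\Lambda(x,y)<1$. Theorem 4.1 turns this gap into a number of copies.

**Corollary 7.1.** Let $x,y$ be boxes with $\Lambda(x,y)\le e^{-\delta}$, where $\delta>0$, and put $C=C_x(1+\ln^+\operatorname{Tr}\sigma')$. For every positive integer
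$$n\ge\frac2\delta\ln\frac{2C}\delta$$
we have $x^n\succcurlyeq y^n$. Moreover $x\otimes w\succcurlyeq y\otimes w$ for the catalyst $w=\bigoplus_{j=0}^{n-1}x^j\otimes y^{n-1-j}$. The order $\delta^{-1}\ln\delta^{-1}$ of the many-copy threshold cannot be improved as $\delta\to0$, even for fixed $x$ and $\sigma'$.

*Proof.* By (4.1), $c(x^n,y^n)\le Cne^{-\delta n}\le(2C/\delta)e^{-\delta n/2}\le1$. The catalyst is the standard one of [DFLY05]. The boxes $x\otimes w$ and $y\otimes w$ have the same direct summands, apart from $x^n$ and $y^n$.

For optimality, take the pairs of Theorem 6.3 with $\varepsilon=1/2$ and replace $\rho'$ by $e^{-\delta}\rho'$. At $n=\lfloor(4\delta)^{-1}\ln\delta^{-1}\rfloor$ the cost is at least $\sqrt n\,\delta^{1/4}$, which exceeds $1$ for small $\delta$. ∎

### 7.2 Infinite-dimensional boxes

The constant in Theorem 4.1 does not depend on the dimension of the target, which allows a passage to the limit. Consider tuples of positive trace-class operators on a separable Hilbert space, with $\sigma$ injective and $0\ne\rho_i\le\lambda\sigma$ for some $\lambda<\infty$. Define $\succcurlyeq$ using maps on the trace class, define $c$ as an infimum, and set $N(\theta)=\|\sigma^{-\theta/2}\rho^{1/2}\|_{2\alpha}^2$.

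**Corollary 7.2.** For any two such boxes,
$$\lim_{n\to\infty}c(x^n,y^n)^{1/n}=\Lambda(x,y).$$
In particular, $c(x^n,y^n)\le2^{o(n)}$ if and only if $N_{x_i}\ge N_{y_i}$ on $[0,1]$ for all $i$. If all these inequalities are strict, then $x^n\succcurlyeq y^n$ for large $n$ and a catalytic transformation exists.

*Proof.* Let $x^{(j)}$ be the compression of $x$ to the spectral subspace $\{\sigma\ge1/j\}$, and define $y^{(k)}$ in the same way. For large $j$ and $k$ these are finite-dimensional boxes. The convex functions $\phi_{x_i^{(j)}}$ increase to $\phi_{x_i}$, and are bounded above because their endpoint values are. The limit is finite, convex and lower semicontinuous on $[0,1]$, hence continuous. By Dini's theorem the convergence is uniform. The same holds for $y$.

Fix $j$ and $n$. By (4.1) there are maps $T_k$ that transform $(x^{(j)})^n$ into $(y^{(k)})^n$ at cost $C_jn\Lambda(x^{(j)},y)^n$, with $C_j$ independent of $k$. Their common domain is finite-dimensional, so a subsequence converges pointwise in the weak-$*$ topology of the trace class. The limit is completely positive and trace-nonincreasing, and it satisfies the required inequalities for $y^n$. Since $x\succcurlyeq x^{(j)}$,
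$$\limsup_nc(x^n,y^n)^{1/n}\le\Lambda(x^{(j)},y).$$
The right side tends to $\Lambda(x,y)$ as $j\to\infty$.

Conversely, suppose that $T$ transforms $x^n$ into $y^n$ at cost $c$. Restrict its input to the space of $(x^{(j)})^n$ and compress its output to that of $(y^{(k)})^n$. The constraint on the last component is preserved. By finite-dimensional monotonicity, the image of the $i$th component, paired with the last component of $(y^{(k)})^n$, has $N(\theta)\le N_{x_i}(\theta)^n$.

As $j\to\infty$ the compressed inputs converge in trace norm, which gives $N_{y_i^{(k)}}(\theta)^n\le cN_{x_i}(\theta)^n$. Letting $k\to\infty$ yields $c\ge\Lambda(x,y)^n$.

Finally, strict inequalities imply $\Lambda(x,y)<1$ by continuity, and the catalyst is constructed as in Corollary 7.1. ∎

## References

[Bei13] S. Beigi, Sandwiched Rényi divergence satisfies data processing inequality, *J. Math. Phys.* 54 (2013).

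[BL76] J. Bergh and J. Löfström, *Interpolation Spaces: An Introduction*, Springer, 1976.

[BR60] R. R. Bahadur and R. Ranga Rao, On deviations of the sample mean, *Ann. Math. Statist.* 31 (1960).

[BV21] G. Bunth and P. Vrana, Asymptotic relative submajorization of multiple-state boxes, *Lett. Math. Phys.* 111 (2021).

[BV23] G. Bunth and P. Vrana, Equivariant relative submajorization, *IEEE Trans. Inf. Theory* 69 (2023), arXiv:2108.13217.

[BY24] M. Berta and Y. Yao, Strong converse exponent of quantum dichotomies, arXiv:2410.12576.

[CL26] H.-C. Cheng and P.-C. Liu, Multiple quantum hypothesis testing: one-shot pairwise bounds and sharp asymptotics, arXiv:2606.06246.

[CN20] H.-C. Cheng and B. Nakiboğlu, Refined strong converse for the constant composition codes, arXiv:2002.11414.

[DFLY05] R. Duan, Y. Feng, X. Li and M. Ying, Multiple-copy entanglement transformation and entanglement catalysis, *Phys. Rev. A* 71 (2005).

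[Dou66] R. G. Douglas, On majorization, factorization, and range inclusion of operators on Hilbert space, *Proc. Amer. Math. Soc.* 17 (1966).

[Fri23] T. Fritz, Abstract Vergleichsstellensätze for preordered semifields and semirings I, *SIAM J. Appl. Algebra Geom.* 7 (2023).

[KS12] V. Korolev and I. Shevtsova, An improvement of the Berry–Esseen inequality with applications to Poisson and mixed Poisson random sums, *Scand. Actuar. J.* (2012).

[LCR+24] P. Lipka-Bartosik, C. T. Chubb, J. M. Renes, M. Tomamichel and K. Korzekwa, Quantum dichotomies and coherent thermodynamics beyond first-order asymptotics, *PRX Quantum* 5 (2024), arXiv:2303.05524.

[Li14] K. Li, Second-order asymptotics for quantum hypothesis testing, *Ann. Statist.* 42 (2014).

[MDS+13] M. Müller-Lennert, F. Dupuis, O. Szehr, S. Fehr and M. Tomamichel, On quantum Rényi entropies: a new generalization and some properties, *J. Math. Phys.* 54 (2013).

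[MO15] M. Mosonyi and T. Ogawa, Quantum hypothesis testing and the operational interpretation of the quantum Rényi relative entropies, *Comm. Math. Phys.* 334 (2015).

[NBH+26] T. Nuradha, S. Bhalerao, C. Hirche, M. M. Wilde and M. Xu, Super-multiplicativity of the noncommutative minimum and applications to quantum privacy and hypothesis testing, arXiv:2611.30038.

[NS09] M. Nussbaum and A. Szkoła, The Chernoff lower bound for symmetric quantum hypothesis testing, *Ann. Statist.* 37 (2009).

[PVW22] C. Perry, P. Vrana and A. H. Werner, The semiring of dichotomies and asymptotic relative submajorization, *IEEE Trans. Inf. Theory* 68 (2022).

[Ren16] J. M. Renes, Relative submajorization and its use in quantum resource theories, *J. Math. Phys.* 57 (2016).

[Roy27] P. Roy, Characterization of additive quantum Rényi divergences, arXiv:2612.50025.

[Sht87] Yu. M. Shtarkov, Universal sequential coding of single messages, *Probl. Inf. Transm.* 23 (1987).

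[TH13] M. Tomamichel and M. Hayashi, A hierarchy of information quantities for finite block length analysis of quantum tasks, *IEEE Trans. Inf. Theory* 59 (2013).

[Vra26] P. Vrana, Asymptotic completions of preordered semirings, arXiv:2609.31021.

[Wil18] M. M. Wilde, Optimized quantum $f$-divergences and data processing, *J. Phys. A* 51 (2018).

[WW19] X. Wang and M. M. Wilde, Resource theory of asymmetric distinguishability, *Phys. Rev. Research* 1 (2019).

[WWY14] M. M. Wilde, A. Winter and D. Yang, Strong converse for the classical capacity of entanglement-breaking and Hadamard channels via a sandwiched Rényi relative entropy, *Comm. Math. Phys.* 331 (2014).
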